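# $H^2$ Optimal Coordination of Homogeneous Agents Subject to Link-Dependent Information Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—Madjidian, Mirkin, and Rantzer reduced the $H^2$ coordination of identical stable agents to a single-agent problem when the weighted sum of the inputs is held at zero and all links obey the same constraint. We allow a different subspace constraint on every link, output feedback, and a quadratic penalty in place of the zero-sum requirement. The constraints must be closed and quadratically invariant, each agent must have the best access to its own measurement, and the penalty must satisfy a regularity condition. The problem then splits into problems of the size of one agent, in which the network enters only through a weighted sum of projections. This recovers the earlier theorem for quadratically invariant constraints, and we show that it can fail for general subspaces. For regular state-feedback problems with relayed communication, we give explicit solutions under link-dependent delays and under periodic asynchronous sampling. For zero-sum constraints, a finite-horizon counterpart covers nonlinear strategies and random networks that are independent of the disturbances.

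## I. INTRODUCTION

Many large systems consist of similar units that do not interact physically but answer jointly for an aggregate quantity. The turbines of a wind farm, for example, must together deliver a prescribed power. A unit can react to a local disturbance only if other units compensate, and they can do so only after hearing about it. In a real network the news reaches different units at different times. The achievable performance should therefore depend on how information spreads.

Optimal design under information constraints is convex if the constraints are quadratically invariant [6], but convexity does not make it scalable. Lamperski and Lessard [5] solved the discrete-time state-feedback problem on general delay graphs. Kashyap and Lessard [4] solved the continuous-time output-feedback problem for decoupled agents whose communication paths share one delay. These solutions cover more general plants and costs than ours, but their Riccati equations can have the dimension of the whole network. Equations of single-agent size are available for identical agents that receive their average instantaneously [2], [8].

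Our starting point is the theorem of Madjidian, Mirkin, and Rantzer [1, Thm. 3.1]. It concerns $\nu$ identical stable agents under state feedback. Their weighted inputs must sum to zero, and all off-diagonal controller blocks lie in one subspace. The theorem asserts that a diagonal-plus-rank-one controller, obtained from a single-agent problem, is optimal. Its authors ask what happens to this structure, and to the cost per agent, if the zero-sum (hard) constraint is replaced by a penalty (soft constraint). A penalty version with one common delay was subsequently treated in [3].

In this paper every link has its own constraint, and coordination may be hard or soft (Section II). The change of agent coordinates used in [1] is then unavailable, because it mixes different links. In Section III we show that, for quadratically invariant constraints under which each agent has the best access to its own measurement, a reduction to single-agent size is still possible. We also show that the diagonal-plus-rank-one structure persists, in both the hard and the soft case, if the constraint on a link depends only on its sender. A counterexample shows that the invariance assumption cannot simply be dropped, even in the setting of [1].

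Section IV gives explicit state-feedback solutions for link-dependent delays and asynchronous sampling. Under the hard constraint they need one single-agent Riccati equation and a count of the informed agents. The same section treats hard constraints over random networks. A ring network is studied in Section V, and Section VI concludes.

*Notation:* The transpose of $M$ is $M'$, the Kronecker product is $\otimes$, and $\delta_{ij}$ is the Kronecker delta. The Euclidean and Frobenius norms are both written $|\cdot|$. By $H^2$ we mean the Hilbert space of causal $h$-periodic systems whose kernels satisfy
$$\|U\|_2^2:=\frac1h\int_0^h\!\!\int_\tau^\infty|U(t,\tau)|^2\,dt\,d\tau<\infty .$$
For time-invariant systems this is the usual norm.

## II. PROBLEM FORMULATION

Consider $\nu$ agents
$$\dot x_i=Ax_i+B_ww_i+B_uu_i,\qquad z_i=C_zx_i+D_{zu}u_i,\qquad y_i=C_yx_i+D_{yw}w_i,\tag{1}$$
with $x_i(t)\in\mathbb R^n$ and $u_i(t)\in\mathbb R^{n_u}$. We write $z_i=G_{11}w_i+G_{12}u_i$ and $y_i=G_{21}w_i+G_{22}u_i$, and set $\gamma_0:=\|G_{11}\|_2$.

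Given masses $\mu=[\mu_1\ \cdots\ \mu_\nu]'$, let $\bar x:=\sum_i\mu_ix_i$, and define $\bar u$ and $\bar w$ likewise. We consider two kinds of coordination.

- *Hard:* the controller must ensure $T_{\bar uw}=0$, and the cost is $J:=\|T_{zw}\|_2^2$.
- *Soft:* the cost is $J:=\|T_{zw}\|_2^2+\|T_{\bar zw}\|_2^2$, where
$$\bar z:=\bar C\bar x+\bar D\bar u=:\bar G_1\bar w+\bar G_2\bar u .$$

Here $T_{ab}$ is the closed-loop system from $b$ to $a$.

The controller is $u_i=\sum_jK_{ij}y_j$. Its *blocks* $K_{ij}$ are causal linear $h$-periodic (possibly time-invariant) operators, bounded on $L^2$ over every finite horizon. A block is *stable* if it is bounded on $L^2[0,\infty)$. If $D_{yw}=0$, we may admit ideal samplers. The inputs of a block are then continuous signals with the supremum norm, and stability is tested after inserting the prefilter $1/(s+1)$. In either case the stable blocks form a linear space.

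Each pair $(i,j)$ is assigned a subspace $\mathcal K_{ij}$ of blocks, and
$$\mathcal K:=\{K: K_{ij}\in\mathcal K_{ij}\text{ for all }i,j\}.$$
A controller is *feasible* if it is stabilizing, belongs to $\mathcal K$, and, in the hard case, satisfies $T_{\bar uw}=0$. The problem is to find
$$J_{\rm opt}:=\inf\{J: K\text{ is feasible}\}\tag{2}$$
and the controllers that attain it.

*Remark 2.1:* The problem in [1] is the hard one with $y_i=x_i$, $B_w$ nonsingular, $K_{ij}\in\mathcal K_c$ for $i\ne j$, and unrestricted diagonal blocks. There $T_{\bar uw}=0$ forces $\sum_i\mu_iK_{ij}=0$, and hence $K_{jj}\in\mathcal K_c$ if the masses are nonzero [1, Lemma 3.2]. That problem is therefore (2) with all $\mathcal K_{ij}=\mathcal K_c$. ▽

## III. ABSTRACT SOLUTION

Let $\mathbf G:=I_\nu\otimes G_{22}$. We assume that

$\mathcal A_1$: $A$ is Hurwitz,

$\mathcal A_2$: $\mu'\mu=1$ and every $\mu_i\neq0$,

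$\mathcal A_3$: $\mathcal K$ is closed under norm convergence on all finite horizons and is quadratically invariant, i.e., $K\mathbf GK\in\mathcal K$ for all $K\in\mathcal K$,

$\mathcal A_4$: $\mathcal K_{ij}\subset\mathcal K_{jj}$ for all $i,j$,

$\mathcal A_5$ (soft case only): $\bar G_2^*\bar G_2\le c\,G_{12}^*G_{12}$ on the imaginary axis for some constant $c$.

Quadratic invariance holds if
$$\mathcal K_{ik}G_{22}\mathcal K_{kj}\subset\mathcal K_{ij}\quad\text{for all }i,j,k,\tag{3}$$
that is, if the constraints already account for relaying. Assumption $\mathcal A_4$ says that nobody has better access to $y_j$ than agent $j$. Assumption $\mathcal A_5$ holds for every penalty if $G_{12}$ has full column rank on the imaginary axis and at infinity.

Let $\mathcal S_{ij}$ be the closure in $H^2$ of
$$\{G_{12}QG_{21}: Q\in\mathcal K_{ij}\text{ stable}\}\cap H^2,$$
and let $P_{ij}$ be the orthogonal projection onto $\mathcal S_{ij}$. These objects involve the model of one agent only. Put
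$$Z_j:=-P_{jj}G_{11},\qquad\gamma_j:=\|G_{11}+Z_j\|_2 .$$
The network will enter through the operators
$$M_j:=\sum_{i=1}^\nu\mu_i^2P_{ij}\quad\text{on }\mathcal S_{jj}.\tag{4}$$
By $\mathcal A_{2,4}$, $M_j$ is self-adjoint and $\mu_j^2I\le M_j\le I$, so it is invertible. The projections in (4) need not commute.

In the soft case, $\mathcal A_5$ implies that $G_{12}QG_{21}\mapsto\bar G_2QG_{21}$ is well defined and extends to a bounded operator $\Gamma$ on $\mathcal S_{jj}$. We then set $\Psi(Z):=\|\bar G_1+\Gamma Z\|_2^2$. In the hard case we set $\Psi(0):=0$ and $\Psi(Z):=\infty$ for $Z\ne0$. The local problem of agent $j$ is
$$\beta_j:=\min_{W\in\mathcal S_{jj}}\ \langle W,M_j^{-1}W\rangle+\Psi(Z_j+W).\tag{5}$$
Its unique minimizer is
$$W_j=\begin{cases}-Z_j&\text{(hard)},\\[2pt]-(M_j^{-1}+\Gamma^*\Gamma)^{-1}\Gamma^*(\bar G_1+\Gamma Z_j)&\text{(soft)}.\end{cases}$$

The main result of the paper, proved in §III-A, is as follows.

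*Theorem 3.1:* Let $\mathcal A_{1\text{–}5}$ hold. Then
$$J_{\rm opt}=\sum_{j=1}^\nu\big(\gamma_j^2+\mu_j^2\beta_j\big),\tag{6}$$
and a feasible controller is optimal if and only if
$$T_{z_iw_j}=\delta_{ij}(G_{11}+Z_j)+\mu_i\mu_jP_{ij}M_j^{-1}W_j\quad\text{for all }i,j.\tag{7}$$
▽

The first term in (7) is the best response of an isolated agent. The second distributes the correction $W_j$ among the agents according to their masses and their access to $y_j$. The theorem does not assert that the infimum is attained. Attainment is established in the cases of Corollary 3.4 and Theorem 4.1.

### A. Proof of Theorem 3.1

We need two lemmas. The first is the argument of Rotkowitz and Lall [6], adapted to our class of blocks.

*Lemma 3.2:* Under $\mathcal A_{1,3}$, the map $K\mapsto Q:=(I-K\mathbf G)^{-1}K$ is a bijection from the stabilizing elements of $\mathcal K$ onto the stable elements of $\mathcal K$.

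*Proof:* By polarization, $\mathcal A_3$ gives
$$K\mathbf GL+L\mathbf GK\in\mathcal K\quad\text{for all }K,L\in\mathcal K.\tag{8}$$
Taking $L=(K\mathbf G)^kK$ shows by induction that $(K\mathbf G)^kK\in\mathcal K$ for all $k$.

Partition a finite horizon into intervals of length $\delta$. By causality, $K\mathbf G$ is block triangular with respect to this partition. Its diagonal blocks have norm $O(\sqrt\delta)$, because $\mathbf G$ has a bounded kernel and no feedthrough. Since $\delta$ is arbitrary, $K\mathbf G$ has spectral radius zero on that horizon. Hence $Q=\sum_{k\geq 0}(K\mathbf G)^kK$ converges on every finite horizon and belongs to $\mathcal K$.

The same argument applies to the inverse map $K=(I+Q\mathbf G)^{-1}Q$. Finally, since the plant is stable, $K$ is stabilizing exactly when $Q$ is stable. ■

The second lemma is a least-norm identity familiar from parallel sums and additive subspace correction [9], [10].

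*Lemma 3.3:* Fix $j$ and $W\in\mathcal S_{jj}$, and let $V_i^\star:=\mu_i\mu_jP_{ij}M_j^{-1}W$. Then $\sum_i\mu_iV_i^\star=\mu_jW$. Moreover, all $V_i\in\mathcal S_{ij}$ with $\sum_i\mu_iV_i=\mu_jW$ satisfy
$$\sum_i\|V_i\|_2^2=\mu_j^2\langle W,M_j^{-1}W\rangle+\sum_i\|V_i-V_i^\star\|_2^2 .$$

*Proof:* The first claim follows from (4). For any such $V_i$, including $V_i=V_i^\star$,
$$\sum_i\langle V_i,V_i^\star\rangle=\mu_j\Big\langle\sum_i\mu_iV_i,M_j^{-1}W\Big\rangle=\mu_j^2\langle W,M_j^{-1}W\rangle .$$
Expanding $\sum_i\|V_i-V_i^\star\|_2^2$ gives the result. ■

We now split the cost by disturbances, as is customary for decoupled agents [4], [7]. Let $K$ be feasible with finite cost, and let $Z_{ij}:=G_{12}Q_{ij}G_{21}$. Then $T_{z_iw_j}=\delta_{ij}G_{11}+Z_{ij}$, and $Z_{ij}\in\mathcal S_{ij}$ by Lemma 3.2. Fix $j$ and define
$$V_i:=Z_{ij}-\delta_{ij}Z_j\in\mathcal S_{ij},\qquad W:=\mu_j^{-1}\sum_i\mu_iV_i\in\mathcal S_{jj},$$
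so that $\sum_i\mu_iZ_{ij}=\mu_j(Z_j+W)$. Since $G_{11}+Z_j\perp\mathcal S_{jj}$,
$$\sum_i\|T_{z_iw_j}\|_2^2=\gamma_j^2+\sum_i\|V_i\|_2^2 .$$
In the soft case $T_{\bar zw_j}=\mu_j(\bar G_1+\Gamma(Z_j+W))$. In the hard case feasibility forces $Z_j+W=0$. By Lemma 3.3, the contribution of $w_j$ to $J$ is in both cases
$$\gamma_j^2+\mu_j^2\big(\langle W,M_j^{-1}W\rangle+\Psi(Z_j+W)\big)+\sum_i\|V_i-V_i^\star\|_2^2 .$$
This is at least $\gamma_j^2+\mu_j^2\beta_j$. Equality holds exactly when $W=W_j$ and all $V_i=V_i^\star$, that is, when
$$Z_{ij}=Z_{ij}^\star:=\delta_{ij}Z_j+\mu_i\mu_jP_{ij}M_j^{-1}W_j .\tag{9}$$
This is condition (7).

It remains to approach the bound. In the soft case, choose stable $Q_{ij}\in\mathcal K_{ij}$ with $G_{12}Q_{ij}G_{21}\to Z_{ij}^\star$. In the hard case do this for $i\ne j$ only, and set
$$Q_{jj}:=-\mu_j^{-1}\sum_{i\ne j}\mu_iQ_{ij}.\tag{10}$$
This block is stable, lies in $\mathcal K_{jj}$ by $\mathcal A_4$, and makes $T_{\bar uw_j}=0$. Because $\sum_i\mu_iZ_{ij}^\star=0$, we also have $G_{12}Q_{jj}G_{21}\to Z_{jj}^\star$. In both cases Lemma 3.2 yields feasible controllers, and their costs converge to (6). ■

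### B. Nested constraints and low-rank structure

Fix $j$ and suppose that the distinct subspaces among $\mathcal K_{1j},\dots,\mathcal K_{\nu j}$ form a chain $\mathcal K^1\supset\dots\supset\mathcal K^r$, as they do for delays. Write $\mathcal K_{ij}=\mathcal K^{\ell(i)}$ and
$$m_k:=\sum_{i:\ \ell(i)\le k}\mu_i^2 .$$
Let $\gamma_{(k)}$ be the infimal closed-loop $H^2$ norm of a single agent over stabilizing controllers in $\mathcal K^k$, and let $\gamma_{(r+1)}:=\gamma_0$. This single-agent problem is the one used in [1].

*Corollary 3.4:* Let $\mathcal A_{1\text{–}4}$ hold and let coordination be hard. If column $j$ is a chain, then $\gamma_j=\gamma_{(1)}$ and
$$\beta_j=\sum_{k=1}^r\frac{\gamma_{(k+1)}^2-\gamma_{(k)}^2}{m_k}.\tag{11}$$
Suppose that every column is a chain and that the single-agent problems have optimal controllers $K^k$. Then $J_{\rm opt}$ is attained by $K=(I+Q\mathbf G)^{-1}Q$, where, column by column,
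$$Q_{ij}=\delta_{ij}Q^1-\mu_i\mu_j\sum_{k=\ell(i)}^r\frac{Q^k-Q^{k+1}}{m_k},\tag{12}$$
with $Q^k:=(I-K^kG_{22})^{-1}K^k$ and $Q^{r+1}:=0$.

*Proof:* Each $\mathcal K_{ij}$ is quadratically invariant under $G_{22}$. For $i=j$, apply $\mathcal A_3$ to a controller with one nonzero block. For $i\ne j$, apply (8) with the same block placed at $(i,j)$ in $K$ and at $(j,j)$ in $L$, which $\mathcal A_4$ permits.

Let $P^k$ be the projection associated with $\mathcal K^k$, and let $P^{r+1}:=0$. Lemma 3.2 for one agent gives
$$\gamma_{(k)}^2=\gamma_0^2-\|P^kG_{11}\|_2^2,$$
and $G_{12}Q^kG_{21}=-P^kG_{11}$ whenever $K^k$ exists. The operators $P^k-P^{k+1}$ are mutually orthogonal projections, and $M_j=\sum_km_k(P^k-P^{k+1})$. Hence
$$M_j^{-1}=\sum_km_k^{-1}(P^k-P^{k+1}).$$
Substituting $W_j=P^1G_{11}$ gives (11) and shows that (12) realizes (9). The blocks (12) are stable, lie in $\mathcal K_{ij}$, and satisfy $\sum_i\mu_iQ_{ij}=0$ by telescoping. ■

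If all $\mathcal K_{ij}=\mathcal K_c$, then $r=1$ and $m_1=1$. The corollary gives
$$J_{\rm opt}=(\nu-1)\gamma_{(1)}^2+\gamma_0^2,\qquad K=(I-\mu\mu')\otimes K^1,\tag{13}$$
which is the conclusion of [1, Thm. 3.1]. The low-rank structure of this controller holds under much weaker conditions.

*Corollary 3.5:* Let $\mathcal A_{1\text{–}5}$ hold, with hard or soft coordination. Suppose that the agents form $p$ classes such that, for $i\ne j$, the subspace $\mathcal K_{ij}$ depends only on $j$ and on the class $c(i)$ of $i$. Then $J_{\rm opt}$ is approached by laws of the form
$$u_i=D_i\eta_i+\mu_i\sum_jR_{c(i)j}\,\eta_j,\qquad\eta_j:=y_j-G_{22}u_j,\tag{14}$$
and is attained by such a law if it is attained at all. The corresponding $K$ is block diagonal plus a term that factors through a signal of dimension $pn_u$. For $p=1$ it is diagonal-plus-rank-one in the block sense.

*Proof:* For $i\neq j$, the system $Z_{ij}^\star/\mu_i$ in (9) depends only on $j$ and $c(i)$. The exact or approximating blocks can therefore be chosen as $Q_{ij}=\mu_iR_{c(i)j}$, using (10) in the hard case. Set $R_{c(j)j}:=0$ if $j$ is alone in its class, and let $D_j:=Q_{jj}-\mu_jR_{c(j)j}$. Then $u=Q\eta$ is (14). With $D:=\operatorname{diag}\{D_j\}$,
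$$K-(I+D\mathbf G)^{-1}D=(I+Q\mathbf G)^{-1}(Q-D)(I+\mathbf GD)^{-1},$$
and $Q-D$ factors through the $p$ sums in (14). ■

### C. The role of quadratic invariance

Formula (13) is stated in [1] for any subspace for which the single-agent optimum exists and is unique. The proof there splits a problem with a decoupled plant into independent problems. The next result shows that this step needs an additional hypothesis.

*Proposition 3.6:* For every odd $\nu\ge3$ there are data satisfying all assumptions of [1, Thm. 3.1] for which the controller in (13) is not optimal. The ratio of its cost to that of another feasible controller can be made arbitrarily close to $\nu$.

*Proof:* Let $\mu$ satisfy $\mathcal A_2$, let $\varepsilon>0$, and take $B_w=B_u=I_2$, $y_i=x_i$,
$$A=\begin{bmatrix}-\varepsilon&0\\0&-1\end{bmatrix},\quad z_i=\begin{bmatrix}x_i\\u_i\end{bmatrix},\quad S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\mathcal K_c=\{kS:k\in\mathbb R\}.$$
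The gain $kS$ stabilizes one agent exactly when $k^2<\varepsilon$. The state covariance is then $-(A+kS)^{-1}/2$, so the squared $H^2$ norm is
$$\frac{(1+k^2)(1+\varepsilon)}{2(\varepsilon-k^2)} .$$
Its unique minimizer is $k=0$. Thus (13) gives $K=0$ and the cost $\nu\gamma_0^2$, where $\gamma_0^2=(1+\varepsilon)/(2\varepsilon)$.

Since $\nu-1$ is even, there is a skew-symmetric $L$ with $L\mu=0$ and $L'L=I-\mu\mu'$. The controller $L\otimes S$ has all its blocks in $\mathcal K_c$ and gives $\bar u=0$. Bring $L$ to its canonical form by an orthogonal transformation. The closed loop then splits into one uncontrolled agent and $\nu-1$ planar systems. These are driven by unit white noise and have the Hurwitz matrices
$$\begin{bmatrix}-\varepsilon&\pm1\\ \mp1&-1\end{bmatrix}.$$
Their Lyapunov equations are solved by
$$\frac1{2(1+\varepsilon)^2}\begin{bmatrix}3+\varepsilon&\pm(\varepsilon-1)\\ \pm(\varepsilon-1)&2+\varepsilon+\varepsilon^2\end{bmatrix},$$
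whose trace is $\frac12+2/(1+\varepsilon)^2<\frac52$. In each planar system the input and the state have equal norms. Hence $J<\gamma_0^2+5(\nu-1)$. This is below $\nu\gamma_0^2$ for $\varepsilon\le1/9$, and $\nu\gamma_0^2/J\to\nu$ as $\varepsilon\to0$. ■

The delay and sampled-data constraints worked out in [1, Sec. IV] satisfy (3), so those solutions are unaffected.

## IV. PARTICULAR CASES OF COMMUNICATION CONSTRAINTS

We now specialize to regular state-feedback problems:

$\mathcal A_6$: $y_i=x_i$, and $B_w$ is square and nonsingular,

$\mathcal A_7$: $D_{zu}'D_{zu}=I$, and $\begin{bmatrix}A-\mathrm j\omega I&B_u\\C_z&D_{zu}\end{bmatrix}$ has full column rank for all real $\omega$.

Assumptions $\mathcal A_{1,7}$ imply $\mathcal A_5$. They also ensure [11] that the Riccati equation
$$A'X+XA+C_z'C_z-F'F=0,\qquad F:=-(B_u'X+D_{zu}'C_z),\tag{15}$$
has a solution $X\ge0$ for which $A_F:=A+B_uF$ is Hurwitz. For an undisturbed agent and any $u\in L^2$, completion of squares gives
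$$\int_\tau^\infty|z|^2dt=x(\tau)'Xx(\tau)+\int_\tau^\infty|u-Fx|^2dt .\tag{16}$$
Define
$$\gamma_{\rm opt}^2:=\operatorname{tr}(B_w'XB_w),\qquad\varphi(\theta):=|Fe^{A\theta}B_w|^2 .$$
Taking $u=0$ in (16) shows that $\int_0^\infty\varphi=\gamma_0^2-\gamma_{\rm opt}^2$.

### A. Delayed and sampled-data information exchange

Let $a_{ij}(\tau)\in[\tau,\infty]$ be the time at which agent $i$ receives the record of agent $j$ up to time $\tau$. We require that $a_{ij}$ be nondecreasing and that
$$a_{jj}(\tau)=\tau,\qquad a_{ij}(\tau+h)=a_{ij}(\tau)+h,\qquad a_{ij}(\tau)\le a_{ik}(a_{kj}(\tau)),\tag{17}$$
with $a_{ik}(\infty)=\infty$. The last condition holds whenever agents forward what they receive. Two kinds of schedules are considered.

- *Delays:* $a_{ij}(\tau)=\tau+h_{ij}$, where $h_{ij}\in[0,\infty]$ are the shortest-path delays of an arbitrary directed graph.
- *Asynchronous sampling:* each agent $j$ has its own $h$-periodic set of instants $t_k$, finitely many per period, and every $a_{ij}$ with $i\ne j$ is constant on each $(t_{k-1},t_k]$. Transmission delays are included.

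Samplers are admitted, and $\mathcal K_{ij}$ consists of all blocks whose output vanishes before $a_{ij}(\tau)$ whenever their input vanishes on $[0,\tau]$. These subspaces are closed, and (17) gives (3) and $\mathcal A_4$. Define the *informed mass*
$$m_j(t,\tau):=\sum_{i:\ a_{ij}(\tau)\le t}\mu_i^2,\qquad t\ge\tau .$$
As a function of $t$ it is a step function with at most $\nu-1$ jumps.

In the hard case, let $H_j:=-F$. In the soft case, let $\bar C_F:=\bar C+\bar DF$ and, for each $\tau$, solve the $n\times n$ Riccati equation
$$\begin{aligned}-\partial_tY_j&=A_F'Y_j+Y_jA_F+\bar C_F'\bar C_F-H_j'R_jH_j,\\ H_j&:=-R_j^{-1}(B_u'Y_j+\bar D'\bar C_F),\qquad R_j:=m_j(t,\tau)^{-1}I+\bar D'\bar D .\end{aligned}\tag{18}$$
After the last jump of $m_j$, take $Y_j(t,\tau)$ to be the constant stabilizing solution, and continue it backward to $t=\tau$. This solution exists because $A_F$ is Hurwitz and the underlying cost, (22) below, is nonnegative and coercive in the control. In both cases define $\Phi_j$ by
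$$\partial_t\Phi_j(t,\tau)=(A_F+B_uH_j(t,\tau))\Phi_j(t,\tau),\qquad\Phi_j(\tau,\tau)=I .$$
In the hard case $\Phi_j=e^{A(t-\tau)}$.

*Theorem 4.1:* Let $\mathcal A_{1,2,6,7}$ hold, and let the schedule be of either kind above. Then
$$J_{\rm opt}=\nu\gamma_{\rm opt}^2+\sum_j\frac{\mu_j^2}h\int_0^h\!\!\int_\tau^\infty\frac{\varphi(t-\tau)}{m_j(t,\tau)}\,dt\,d\tau\qquad\text{(hard)},\tag{19}$$
$$J_{\rm opt}=\nu\gamma_{\rm opt}^2+\sum_j\frac{\mu_j^2}h\int_0^h\operatorname{tr}\big(B_w'Y_j(\tau,\tau)B_w\big)\,d\tau\qquad\text{(soft)}.\tag{20}$$
The optimum is attained by
$$u_i(t)=Fx_i(t)+\mu_i\sum_j\mu_j\int_{\{\tau\ge0:\ a_{ij}(\tau)\le t\}}\frac{H_j(t,\tau)\Phi_j(t,\tau)}{m_j(t,\tau)}\,B_ww_j(\tau)\,d\tau,\tag{21}$$
where $B_ww_j=\dot x_j-Ax_j-B_uu_j$. This law can be realized without differentiation.

*Proof:* We identify the projections, solve (5), and then verify that (21) is feasible.

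*The projections.* Let $\mathcal L_{ij}$ be the space of $n_u\times n$ kernels in $H^2$ that vanish for $t<a_{ij}(\tau)$. If $Q\in\mathcal K_{ij}$ is stable and $G_{12}QG_{21}\in H^2$, then $QG_{21}\in\mathcal L_{ij}$, because $G_{21}$ is causal and $G_{12}$ is bounded below.

Conversely, consider smooth periodic kernels $U$ that are compactly supported, modulo the period, in the interior of $\{t>a_{ij}(\tau)\}$. They are dense in $\mathcal L_{ij}$. Integration by parts shows that each of them equals $QG_{21}$, where $Q\in\mathcal K_{ij}$ is the stable block with kernel $-(\partial_\tau U)B_w^{-1}-UB_w^{-1}A$. Hence $\mathcal S_{ij}=G_{12}\mathcal L_{ij}$.

The system $\Omega:=I-F(sI-A)^{-1}B_u$ and its inverse $I+F(sI-A_F)^{-1}B_u$ are causal and stable, so $\Omega\mathcal L_{ij}=\mathcal L_{ij}$. By (16), $\Theta:=G_{12}\Omega^{-1}$ is an isometry. Thus $\mathcal S_{ij}=\Theta\mathcal L_{ij}$. When $\mathcal S_{jj}$ is identified with $\mathcal L_{jj}$ through $\Theta$, the projection $P_{ij}$ becomes multiplication by the indicator of $\{t\ge a_{ij}(\tau)\}$. Therefore $M_j$ becomes multiplication by $m_j(t,\tau)$.

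*The local problem.* Applying (16) to impulse responses gives $\gamma_j=\gamma_{\rm opt}$ and $Z_j=\Theta FG_{21}$. Write $W=\Theta\bar V$. In the hard case $\bar V(t,\tau)=-Fe^{A(t-\tau)}B_w$, and (6) becomes (19).

In the soft case, $Z_j+W=G_{12}U$ with $U=F\xi+\bar V$, where
$$\partial_t\xi=A_F\xi+B_u\bar V,\qquad\xi(\tau,\tau)=B_w .$$
The objective in (5) is then the average over $\tau\in[0,h]$ of
$$\int_\tau^\infty\Big(\frac{|\bar V|^2}{m_j(t,\tau)}+|\bar C_F\xi+\bar D\bar V|^2\Big)dt .\tag{22}$$
By (18), this integral equals
$$\operatorname{tr}(B_w'Y_j(\tau,\tau)B_w)+\int_\tau^\infty|R_j^{1/2}(\bar V-H_j\xi)|^2dt,$$
which proves (20). In both cases the minimizer is $\bar V=H_j\Phi_jB_w$.

Let $V_{ij}$ be the system from $w_j$ to $u_i-Fx_i$. It satisfies $\Theta V_{ij}=Z_{ij}-\delta_{ij}Z_j$. Hence (9) says precisely that $V_{ij}$ has the kernel displayed in (21).

*Feasibility.* We need
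$$Q_{ij}=\Omega^{-1}(\delta_{ij}F+V_{ij}G_{21}^{-1})$$
to be a stable element of $\mathcal K_{ij}$. Substitute $B_ww_j=\dot\eta_j-A\eta_j$ in (21), where $\eta_j=G_{21}w_j$, and integrate by parts.

For delays, $V_{ij}$ depends only on $t-\tau$. It is piecewise smooth with finitely many jumps, and it decays exponentially together with its derivative. We obtain finitely many point delays and an integrable convolution kernel, all with lags at least $h_{ij}$.

For sampling, $m_j$ and $H_j$ do not depend on $\tau$ within $(t_{k-1},t_k]$, and $\Phi_j$ is smooth in $\tau$ there. This interval contributes its endpoint samples of $\eta_j$ and an integral of $\eta_j$, with weights that decay exponentially in $t$. For $i\ne j$ the contribution starts at $a_{ij}(t_k)$. For $i=j$ there is also a bounded feedthrough term.

In both cases $Q_{ij}$ is stable and belongs to $\mathcal K_{ij}$. In the hard case $\sum_i\mu_iV_{ij}=-\mu_jFG_{21}$, so $\bar u=0$. Lemma 3.2 completes the proof. ■

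In (19) the dynamics enter only through $\gamma_{\rm opt}$ and $\varphi$, and the network enters only through $m_j$. For delays, (21) is time invariant, so the soft case needs just one solution of (18) per agent. For sampling, agent $j$ transmits one $n$-vector per sample, namely $\int_{t_{k-1}}^{t_k}\Phi_j(t_k,\tau)B_ww_j(\tau)\,d\tau$. If each agent broadcasts to all the others with its own delay or its own clock, Corollary 3.5 applies with $p=1$.

With a common delay and hard coordination, the excess cost per agent does not vanish as $\nu$ grows [1]. The next result determines how large a penalty is needed to produce this effect.

*Corollary 4.2:* In the delay case of Theorem 4.1, let $\mu_i=1/\sqrt\nu$, $\bar z=\sqrt\rho\,\bar u$, $F\ne0$, and $h_{ij}\ge h_0>0$ for $i\ne j$. There are $c_0,c_1>0$, depending only on the agent model and $h_0$, such that
$$c_0\min\{1,\rho/\nu\}\le J_{\rm opt}/\nu-\gamma_{\rm opt}^2\le c_1\min\{1,\rho/\nu\}.$$

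*Proof:* Let $N_j(\theta):=\#\{i:h_{ij}\le\theta\}$. By (22),
$$\mu_j^2\beta_j=\min_{\bar V}\int_0^\infty\Big(\frac{|\bar V|^2}{N_j(\theta)}+\frac\rho\nu|F\xi+\bar V|^2\Big)d\theta .$$
The choices $\bar V=0$ and $\bar V=-F\xi$ give the upper bound. Since $N_j=1$ on $[0,h_0)$, the lower bound holds with
$$c_0:=\min_{\bar V}\int_0^{h_0}\big(|\bar V|^2+|F\xi+\bar V|^2\big)d\theta .$$
This minimum is attained. If it were zero, then $\bar V=0$ and $Fe^{A_F\theta}B_w=0$ on $[0,h_0]$, contradicting $F\ne0$. ■

### B. Unreliable information exchange

If messages can be lost, an agent may not know who else is informed. For hard constraints, the dynamics and the network still separate. This remains true with several constraints and with nonlinear strategies.

In this subsection
$$dx_i=(Ax_i+B_uu_i)\,dt+B_w\,dw_i,\qquad x_i(0)=0,$$
where the $w_i$ are independent standard Wiener processes. The network is described by a countably generated $\sigma$-field $\mathcal G$ independent of $w$. What agent $i$ knows about the network is a filtration $\mathcal G_i(t)\subset\mathcal G$.

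At time $t$, agent $i$ also knows $w_j$ on $[0,\sigma_{ij}(t)]$. The time stamp $\sigma_{ij}(t)\in[0,t]$ is a measurable, nondecreasing, $\mathcal G_i$-adapted process, and $\sigma_{ii}(t)=t$. Let $\mathcal F_i(t)$ be the completed $\sigma$-field generated by $\mathcal G_i(t)$ and these stopped paths.

The masses may now be vectors $\mu_i\in\mathbb R^q$. A strategy is *admissible* if each $u_i$ is measurable, $\mathcal F_i$-adapted, and square integrable in expectation, and if $\sum_i\mu_i\otimes u_i=0$ almost everywhere. The cost over a horizon $t_f$ is
$$J_{t_f}:=\mathbb E\sum_i\Big(\int_0^{t_f}|z_i|^2dt+x_i(t_f)'Xx_i(t_f)\Big).$$

For $0<\tau\le t$, consider the following static team problem (cf. [12]), which involves only the network and the masses:
$$\kappa_j(t,\tau):=\min\Big\{\sum_i\mathbb E\,c_i^2:\ c_i\in L^2(\mathcal G_i(t)),\ \ c_i=0\text{ on }\{\sigma_{ij}(t)<\tau\},\ \ \sum_i\mu_ic_i=\mu_j\text{ a.s.}\Big\}.\tag{23}$$
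Its feasible set is closed, affine, and contains $c_i=\delta_{ij}$. It therefore has a unique minimizer, which we denote by $c_{ij}(t,\tau)$.

This minimizer is measurable in $(t,\tau)$. Indeed, it is the limit as $\epsilon\downarrow0$ of $(\mathcal T^*\mathcal T+\epsilon I)^{-1}\mathcal T^*\mu_j$, where
$$\mathcal Tc:=\sum_i\mu_i1_{\{\sigma_{ij}(t)\ge\tau\}}\mathbb E[c_i\mid\mathcal G_i(t)]$$
is strongly measurable in $(t,\tau)$. We use jointly measurable versions below.

*Theorem 4.3:* Let $\mathcal A_{1,7}$ hold. For every $t_f$, the minimum of $J_{t_f}$ over admissible strategies is
$$\nu t_f\gamma_{\rm opt}^2+\sum_j\int_0^{t_f}\!\!\int_0^t\kappa_j(t,\tau)\,\varphi(t-\tau)\,d\tau\,dt .\tag{24}$$
It is attained by the horizon-independent law
$$u_i(t)=Fx_i(t)-\sum_j\int_0^tc_{ij}(t,\tau)\,Fe^{A(t-\tau)}B_w\,dw_j(\tau).\tag{25}$$

*Proof:* Let $v_i:=u_i-Fx_i$, which is $\mathcal F_i$-adapted. Itô's formula and (15) give
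$$J_{t_f}=\nu t_f\gamma_{\rm opt}^2+\int_0^{t_f}\sum_i\mathbb E|v_i(t)|^2dt .$$
Let $x_j^0(t):=\int_0^te^{A(t-\tau)}B_w\,dw_j(\tau)$. The constraint implies $\sum_i\mu_i\otimes x_i=\sum_j\mu_j\otimes x_j^0$, and hence
$$\sum_i\mu_i\otimes v_i(t)=-\sum_j\mu_j\otimes Fx_j^0(t).\tag{26}$$
Conversely, suppose that (26) holds, and let $d:=\sum_i\mu_i\otimes(x_i-x_i^0)$. Then $\sum_i\mu_i\otimes u_i=(I_q\otimes F)d$ and $\dot d=(I_q\otimes A_F)d$ with $d(0)=0$. So $d=0$, and (26) is equivalent to the constraint.

Fix a time $t$ at which (26) holds and $v(t)$ is square integrable. Project $v_i(t)$ orthogonally onto the integrals $\sum_j\int_0^tV_{ij}(\tau)\,dw_j(\tau)$ with $\mathcal G$-measurable kernels. The kernels of the projection are determined by
$$\int_\alpha^{\alpha'}V_{ij}(\tau)\,d\tau=\mathbb E\big[v_i(t)\,(w_j(\alpha')-w_j(\alpha))'\mid\mathcal G\big],\qquad 0\le\alpha<\alpha'\le t .$$
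Conditionally on $\mathcal G$, the vector $v_i(t)$ is a Wiener functional that depends on the network only through $\mathcal G_i(t)$. It is independent of the increments of $w_j$ after $\sigma_{ij}(t)$. Thus, for almost every $\tau$, the matrix $V_{ij}(\tau)$ is $\mathcal G_i(t)$-measurable and vanishes on $\{\sigma_{ij}(t)<\tau\}$.

Projecting (26) gives
$$\sum_i\mu_i\otimes V_{ij}(\tau)=-\mu_j\otimes Fe^{A(t-\tau)}B_w .$$
Take a nonzero entry $b$ of $-Fe^{A(t-\tau)}B_w$. The corresponding entries of $V_{1j}(\tau),\dots,V_{\nu j}(\tau)$, divided by $b$, are feasible in (23). Summing over entries and using the Itô isometry, we obtain
$$\sum_i\mathbb E|v_i(t)|^2\ge\sum_{i,j}\int_0^t\mathbb E|V_{ij}(\tau)|^2d\tau\ge\sum_j\int_0^t\kappa_j(t,\tau)\varphi(t-\tau)\,d\tau .$$
The law (25) is adapted and satisfies (26), by the constraints in (23). It turns both inequalities into equalities. ■

*Remark 4.1:* Let $q=1$, let $\mathcal A_2$ hold, and suppose that all agents know all current time stamps. Let $m_j(t,\tau)$ be the sum of $\mu_i^2$ over the agents with $\sigma_{ij}(t)\ge\tau$. The Cauchy–Schwarz inequality gives $c_{ij}=\mu_i\mu_j/m_j$ for these agents, and $\kappa_j=\mu_j^2\,\mathbb E[1/m_j]$. Thus the hard version of (21) also minimizes $J_{t_f}$ over nonlinear strategies, for aperiodic and random schedules alike. Knowing the future of the schedule would not help. ▽

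*Remark 4.2:* Let the masses be equal scalars, and suppose that the only transmission is one broadcast by agent $j$. It reaches each other agent independently with probability $\pi\in(0,1)$, and each receiver knows only its own outcome. Consider the data contained in that broadcast.

If the sender learns all the outcomes, symmetry reduces (23) to minimizing $\mathbb E[(1-cN)^2+c^2N]$ over $c\in\mathbb R$, where $N$ is binomial with parameters $\nu-1$ and $\pi$. This gives
$$\kappa_j=\frac{2-\pi}{2+(\nu-2)\pi}.$$
If the sender learns nothing, the receivers' weights are independent and must have a constant sum. They are then all zero, so $\kappa_j=1$ and the broadcast is useless. This is an instance of the coordinated-attack obstruction [13]. ▽

## V. ILLUSTRATIVE EXAMPLE

Place $\nu=2r+1$ agents of equal mass on a bidirectional ring with delay $h$ per hop, and impose the hard constraint. Let
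$$\dot x_i=-ax_i+w_i+u_i,\qquad z_i=[x_i\ \ u_i]',\qquad a>0 .$$
Then $F=a-\sqrt{a^2+1}$ and $\varphi(\theta)=F^2e^{-2a\theta}$. The number of agents informed after a lag $\theta$ is $N(\theta)=\min\{2\lfloor\theta/h\rfloor+1,\nu\}$. With $\lambda:=e^{-ah}$, formula (19) gives
$$\frac{J_{\rm opt}/\nu-\gamma_{\rm opt}^2}{\gamma_0^2-\gamma_{\rm opt}^2}=(1-\lambda^2)\sum_{k=0}^{r-1}\frac{\lambda^{2k}}{2k+1}+\frac{\lambda^{2r}}\nu\ \xrightarrow[\nu\to\infty]{}\ 2\sinh(ah)\operatorname{artanh}(e^{-ah}).$$
This ratio equals one for a group that does not communicate. For $ah=0.01$ its limit is about $0.053$.

To apply [1] to this network, one must assign the worst delay $rh$ to every link. The ratio then becomes $1-\lambda^{2r}(1-1/\nu)$, which tends to one. On a large ring the uniform design thus loses the entire benefit of communication, whereas the optimal design removes about 95% of the excess cost.

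The example also shows that low rank can be lost when the constraints depend on the receiver. Let $V(s)$ be the optimal transfer matrix from $w$ to $u-Fx$. For agents at distance $d$, (21) gives
$$V_{ij}(s)=-F\int_{dh}^\infty\frac{e^{-(s+a)\theta}}{N(\theta)}\,d\theta ,$$
so $(s+a)e^{(s+a)dh}V_{ij}(s)\to-F/(2d+1)$ as $s\to+\infty$.

Let $p:=\lfloor(\nu+1)/4\rfloor$. Take receivers at positions $k$ and senders at positions $1-l$, for $k,l=1,\dots,p$. Their distances are $k+l-1\le r$. After row and column scaling, this off-diagonal submatrix of $V(s)$ tends to the nonsingular Cauchy matrix $[1/(2k+2l-1)]$. It therefore has rank $p$ for large real $s$.

Suppose now that the optimal controller is $K=D+R$, with $D$ diagonal and proper and $\operatorname{rank}R(s)\le\varrho$. We have
$$V(s)=(s+a-F)\big((s+a)I-K(s)\big)^{-1}-I .$$
By the resolvent identity, for large real $s$ this is a diagonal matrix plus a matrix of rank at most $\varrho$. Hence $\varrho\ge\lfloor(\nu+1)/4\rfloor$. The required rank grows linearly with $\nu$, although the controller is still obtained from one scalar Riccati equation.

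## VI. CONCLUDING REMARKS

Under $\mathcal A_{1\text{–}5}$, the reduction of $H^2$ coordination to problems of single-agent size needs neither identical links nor a hard constraint. The network acts through the operators $M_j$, which for delays and sampling measure the mass of the agents that have heard of a disturbance. Corollaries 3.5 and 4.2 answer, under their assumptions, the questions about soft constraints raised in [1]. The diagonal-plus-rank-one structure survives if link constraints depend only on the sender. With equal masses and delays bounded away from zero, the excess cost per agent is of order $\min\{1,\rho/\nu\}$.

Constraints that are not quadratically invariant remain outside Theorem 3.1. One example is soft coordination in which the links have fixed ideal samplers and zero-order holds while the local loops are unrestricted. Section IV instead lets the agents process data before sending and after receiving it. Proposition 3.6 shows that, without invariance, the best coordinated controller need not be built from the best single-agent one.
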